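# One Bit per Agent, One Resource per Step: A Simpler Hardness Proof for Globally Constrained Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents with independent dynamics become hard to plan for once they share a limited resource. De Nijs and Stuckey proved that optimal finite-horizon planning for such agents is PSPACE-hard, even with binary consumption and one constraint per time step. Their reduction encodes the clauses of a quantified Boolean formula in the constraints, and uses penalties to make each agent's actions agree with a stored truth value.

We give a simpler proof that needs neither device. The constraint is the same for every formula and every step: at most one agent may act. Each agent stores one bit, and correctness follows from one backward induction. As in the original model, transitions and rewards may depend on the agent and on time. The proof gives hardness already for two states and two actions per agent, rewards in {0, 1}, and a resource limit of 1.

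## 1 INTRODUCTION

When several agents draw on one supply, such as a power line or a communication channel, a planner must decide at every step which of them may use it. Planning over their joint state takes exponential time, so practical methods typically relax or tighten the constraints [3]. The justification for this compromise is a theorem of de Nijs and Stuckey [2, Theorem 3.3]: solving a constrained multi-agent Markov decision process (CMMDP) is PSPACE-hard.

Their proof is a reduction from the Quantified Boolean Formula (QBF) problem. The agents first fix a truth assignment. Then, for each clause, they announce an assignment through their actions. The resource constraint forces the announcement to satisfy the clause, and a penalty punishes any agent whose announcement differs from its stored value.

In this paper we keep the first phase and remove the announcements. A clause is a disjunction, a disjunction is a maximum, and a planner with a single unit of resource already takes a maximum when it chooses who gets that unit. It therefore suffices to pay the chosen agent if its bit satisfies the current clause. The total reward is then the number of satisfied clauses, and the Bellman equation evaluates the quantifiers.

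Section 2 fixes the model. Section 3 proves the theorem, using no outside result other than the PSPACE-completeness of QBF, and then draws some consequences. Section 4 compares the proof with the existing one, Section 5 discusses related work, and Section 6 concludes.

## 2 BACKGROUND

We use the model of [2].

*Definition 2.1 (Constrained MMDPs).* A CMMDP has a horizon $h$, limits $L_1,\dots,L_h\ge 0$, and $n$ agents. Agent $i$ has

- finite sets of states $S_i$ and actions $A_i$,
- transition probabilities $T_i(t,s,a,s')$,
- rewards $R_i(t,s,a)$, and
- a binary consumption function $C_i(t,s,a)\in\{0,1\}$.

The agents make their transitions independently, and their rewards are added. A joint action $\vec a$ is *safe* at time $t$ in joint state $\vec s$ if $\sum_i C_i(t,s_i,a_i)\le L_t$.

Instances are given as explicit tables of rational numbers, and we assume that a safe action always exists. The optimal safe value is defined by $V[h+1,\vec s\,]=0$ and the Bellman equation

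$$
V[t,\vec s\,]=\max_{\vec a\ \text{safe}}\Big(\sum_i R_i(t,s_i,a_i)+\mathbb E\big[\,V[t+1,\vec s\,']\ \big|\ t,\vec s,\vec a\,\big]\Big). \tag{1}
$$

An optimal safe policy selects a maximizing joint action at each time and state. As in [2], the decision problem is whether the value of the initial state reaches a given threshold.

## 3 COMPLEXITY OF CONSTRAINED PLANNING

### 3.1 The reduction

*Definition 3.1 (QBF).* A QBF in prenex conjunctive normal form is a formula $\phi=Q_1x_1\dots Q_nx_n\,\psi(x_1,\dots,x_n)$, where $Q_i\in\{\exists,\forall\}$ and $\psi=c_1\wedge\dots\wedge c_m$ is a conjunction of clauses.

Deciding whether such a formula is true is PSPACE-complete [9; 6, Theorem 19.1]. We identify true with 1 and false with 0, and write $f(\vec s\,)$ for the number of clauses satisfied by $\vec s\in\{0,1\}^n$.

As an example, take

$$\forall x_1\,\exists x_2:\ (x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2).$$

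Here $f=2$ if the bits differ and $f=1$ otherwise. Reading $\exists$ as a maximum and $\forall$ as an average gives $\frac12\big(\max(1,2)+\max(2,1)\big)=2$, the number of clauses. With the prefix $\exists x_1\forall x_2$ the formula is false, and the result drops to $3/2$. We build a CMMDP whose Bellman equation is this calculation.

**Theorem 3.2.** *Solving a CMMDP is PSPACE-hard. This holds even if $S_i=A_i=\{0,1\}$, all rewards are in $\{0,1\}$, $C_i(t,s,a)=a$, and $L_t=1$ for all $t$.*

*Proof.* Given $\phi$, take $n$ agents and horizon $n+m$, with states, actions, consumption and limits as in the statement. A joint action is thus safe exactly when at most one agent *acts*, that is, plays 1. All agents start in state 0. There are two rules.

- **Transitions.** The state of agent $i$ changes only at step $i$. It then becomes the agent's action if $Q_i=\exists$, and a fair coin flip if $Q_i=\forall$.
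- **Rewards.** At step $n+j$, agent $i$ earns 1 if it acts and setting $x_i$ to its state makes a literal of $c_j$ true. All other rewards are 0.

These tables can be written in polynomial time. We show that $V[1,\vec 0\,]\ge m$ if and only if $\phi$ is true.

After step $n$ the joint state $\vec s$ no longer changes. Since at most one agent acts, the best reward at step $n+j$ is 1 if $\vec s$ satisfies $c_j$, and 0 otherwise. Hence

$$V[n+1,\vec s\,]=f(\vec s\,). \tag{2}$$

At a step $t\le n$ nothing is earned, only bit $t$ can change, and either action of agent $t$ is safe when the others play 0. Writing $\vec s^{\,b}$ for $\vec s$ with bit $t$ set to $b$, Equation (1) becomes

$$
V[t,\vec s\,]=\begin{cases}\max\big(V[t+1,\vec s^{\,0}],\,V[t+1,\vec s^{\,1}]\big)&\text{if }Q_t=\exists,\\[2pt] \tfrac12\big(V[t+1,\vec s^{\,0}]+V[t+1,\vec s^{\,1}]\big)&\text{if }Q_t=\forall.\end{cases} \tag{3}
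$$

For two numbers that are at most $m$, the maximum equals $m$ exactly when *at least one* of them does, and the average equals $m$ exactly when *both* do. Backward induction from (2) therefore shows that $V[t,\vec s\,]\le m$ for all $t\le n+1$ and all $\vec s$, with equality exactly when

$$Q_tx_t\dots Q_nx_n\ \psi(s_1,\dots,s_{t-1},x_t,\dots,x_n)$$

is true. For $t=1$ this formula is $\phi$. □

### 3.2 Consequences

The proof of the theorem is complete. Because it determines the value exactly, two further statements follow with little work. The first shows that a planner cannot escape the hardness by returning only an action and no value.

**Corollary 3.3.** *Under the restrictions of Theorem 3.2, finding the first joint action of an optimal safe policy is PSPACE-hard.*

*Proof.* Let $v$ be the value of the instance built from $\phi$. By (2) and (3), $v$ is an integer multiple of $2^{-n}$. So $v=m$ if $\phi$ is true, and $v\le m-2^{-n}$ otherwise. Now apply the reduction to

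$$\exists z\ Q_1x_1\dots Q_nx_n\ \forall y_1\dots\forall y_{n+1}:\ (\neg z\vee y_1\vee\dots\vee y_{n+1})\wedge\bigwedge_{j=1}^m(z\vee c_j).$$

By (2) and (3), setting $z=0$ at the first step yields $v+1$, while setting $z=1$ yields $m+1-2^{-(n+1)}$. The former is strictly larger if $\phi$ is true, and strictly smaller if $\phi$ is false. The first action of agent $z$ therefore decides $\phi$. □

The second statement concerns MAX-SSAT. In this problem the variables of a CNF formula are set in order, alternately by a player and by a fair coin, and the player maximizes the expected number of satisfied clauses. Condon et al. [1, Theorem 3.3] proved that for some constant $\alpha<1$ it is PSPACE-hard to approximate this optimum within a factor $\alpha$. We use their result only here.

**Corollary 3.4.** *Under the restrictions of Theorem 3.2, it is PSPACE-hard to approximate the optimal safe value within some constant factor $\alpha<1$.*

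*Proof.* Mark the player's variables with $\exists$ and the random variables with $\forall$. Equations (2) and (3) are then the recursion that defines the MAX-SSAT optimum, so the reduction preserves the value. □

## 4 COMPARISON WITH THE EXISTING PROOF

The outline of our reduction is due to de Nijs and Stuckey [2]: one agent per variable, coin flips for universal variables, and one step per variable followed by one step per clause. The number of agents and the horizon are the same in both proofs. Table 1 lists the differences.

| | De Nijs and Stuckey [2] | Theorem 3.2 |
|---|---|---|
| Local states | unassigned, true, false | one bit |
| Consumption | depends on phase, clause and agent | equals the action |
| Limit at a clause step | $n-1$ | 1, as at every step |
| Action at a clause step | every agent announces a truth value | at most one agent acts |
| Consistency of actions with states | enforced by penalties | not needed |
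| Clause test | constraint and penalties together | one reward rule |

**Table 1: The two reductions from QBF.**

The main saving is that a truth value is represented once, in the state. In [2] it also appears in the action, so the argument has to cover agents that satisfy the constraint by misreporting their state. Here the reward reads the state directly, and the clause phase reduces to Equation (2).

The parameters of Theorem 3.2 cannot be lowered unless P = PSPACE, since each of the following cases is solvable in polynomial time.

- *One state per agent.* The time steps are independent. At each step, serve the agents that have no free action, and give the remaining units to those with the largest positive gain from consuming.
- *One action per agent.* There is a single policy, and its value is a sum of single-agent values.
- *All limits below 1.* No agent may consume, so the problem splits into $n$ ordinary MDPs.

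## 5 RELATED WORK

Replacing a universal player by a coin goes back to Papadimitriou's games against nature [5], and the expected number of satisfied clauses is the objective studied by Condon et al. [1].

The closest precedent for our clause steps is the work of Papadimitriou, Pollner, Saberi and Wajc [7] on online stochastic matching. In their reduction from MAX-SSAT, a clause earns a reward by being matched to one of its true literals. Matching uses up the literal, so they need rare arrivals, large weights, a bound on variable occurrences and an error estimate. In a CMMDP an agent can collect a reward without changing state, which makes the correspondence exact and all of these unnecessary.

Our instances are finite-horizon restless bandits with time-dependent arms and at most one active arm per step. Papadimitriou and Tsitsiklis [8] proved infinite-horizon restless bandits PSPACE-hard, even with deterministic transitions, by simulating a Turing machine. That argument does not carry over directly, because with an explicitly listed horizon the deterministic problem is in NP. More recently, Jonáš et al. [4] used a variant of QBF to prove PSPACE-hardness of coordinated multi-agent stochastic shortest paths. Their agents are coupled through the time of first arrival at a target, and not through a resource.

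## 6 CONCLUSION

The PSPACE-hardness of finite-horizon CMMDPs follows from two rules and one induction. The constraint does not need to carry any information about the formula. With time-dependent transitions and rewards, it is enough that independent agents, each holding one bit, compete for one unit of resource.
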